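\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{property}[theorem]{Property}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\def\conv{{\rm conv}}
\def\cone{{\rm cone}}
\def\ZZ{\mathbb{Z}}
\def\RR{\mathbb{R}}

\begin{document}

\title{\bf Vertex Degrees of Primitive Zonotopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We ask how many edges can meet at a vertex of the zonotope generated by the primitive vectors of $\ZZ^d$ of $q$-norm at most $p$. There are always fewer than $2^d$, and for $q=\infty$ the maximum is $(1-o(1))2^d$ as $d$ and $p$ grow. If only the nonnegative generators are kept, the degree becomes unbounded in every fixed dimension $d\geq3$. Its maximum then has order exactly $\log^{d-2}p$ for $q\in\{1,\infty\}$, and $p^{(d-1)(d-2)/d}$ for all other $q$.
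\end{abstract}

\section{Introduction}
We study the largest vertex degree of the primitive zonotopes $H_q(d,p)$ and of the positive primitive zonotopes $H^+_q(d,p)$. Deza, Manoussakis, and Onn~\cite{DMO} modelled these polytopes on the permutahedron of type $B_d$, which is simple, so it is natural to ask how far from simple they can be. The two families give opposite answers. Section~\ref{cones} describes the cone at a vertex. In Section~\ref{bounded} we note that the degrees of $H_q(d,p)$ stay below $2^d$ however many generators there are, and we prove that this bound is asymptotically attained. In Section~\ref{large} we show that the degrees of $H_q^+(d,p)$ are unbounded, and we find their order of growth for every $q$ and every $d\geq3$. Section~\ref{matroid} draws a consequence for multicriteria matroid optimization.

Work on primitive zonotopes has mostly concerned global quantities. Deza, Pournin, and Sukegawa~\cite{DPS} estimated their diameter, and B\'ar\'any, Bureaux, and Lund~\cite{BBL} showed that the face numbers of $H_2(d,p)$ have order $p^{d(d-1)}$. By a theorem of Fukuda, Saito, Tamura, and Tokuyama~\cite{FSTT}, the average degree of a $d$-dimensional zonotope is less than $2d$. The largest degree has been examined for $p=1$. For $H_\infty(d,1)$ it is the subject of a question of Maclagan~\cite{M} on Boolean term orders, and Chevyrev, Searles, and Slinko~\cite{CSS} placed it between the Fibonacci number $F_{d+1}$ and $O(1.71^d)$. Deza, Hao, and Pournin~\cite{DHP} found vertices of exponential degree in $H^+_\infty(d,1)$. The dependence on $p$ and $q$ does not seem to have been considered.

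Two results stated in other terms are close to ours. Cobeli, Groza, V\^aj\^aitu, and Zaharescu~\cite{CGVZ} extended the three gap theorem to $d$ frequencies. In the form given by Balog, Granville, and Solymosi~\cite{BGS}, their theorem implies that the degrees of $H_\infty(d,p)$ are at most $2^d$. Chirkov and Zolotykh~\cite{CZ}, completing work of Shevchenko and Zolotykh, determined the order of the teaching dimension of threshold functions on a grid. Their result says that the zonotope generated by $\{0,\dots,p\}^{d-1}\times\{1\}$ has largest degree $\Theta(\log^{d-3}p)$. Our proofs in Section~\ref{large} also draw on the theory of integer hulls, see~\cite{A,BHL,BL,CHKM}.

\section{Vertex cones}\label{cones}
\subsection{Definition}
Let $d\geq2$ and $p\geq1$ be integers, and let $q$ be a positive integer or $\infty$. Put
$$K_q(d,p)=\{x\in\RR^d:\|x\|_q\leq p\},\qquad K^+_q(d,p)=K_q(d,p)\cap\RR^d_+ .$$
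An integer vector is {\em primitive} if its entries have no common divisor greater than $1$. The zonotope $H_q(d,p)$ is the sum of the segments $[0,v]$ over the primitive $v\in K_q(d,p)$ whose first nonzero entry is positive. The zonotope $H^+_q(d,p)$ is the corresponding sum over the primitive $v\in K_q^+(d,p)$. The zonotopes $Z_q(d,p)$ and $Z^+_q(d,p)$ of~\cite{DMO} are homothetic to these, so our results apply to them as well.

The {\em degree} of a vertex of a polytope $P$ is the number of edges containing it, and $\Delta(P)$ is the largest degree. We write $cx$ for the value of a linear form $c$ at $x$, and $e_i$ for the unit vectors. Let $K$ be one of the two bodies above and let $H$ be its zonotope. A form $c$ is {\em generic} if it vanishes at no nonzero integer point of $K$. Each generic form is minimized at a single vertex of $H$, and every vertex arises in this way. The edges leaving that vertex span the extreme rays of the pointed cone
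$$C(c)=\cone\{x\in(K\cup-K)\cap\ZZ^d: cx>0\}.$$
Let $U(c)$ be the set of primitive vectors of $K$ that span an extreme ray of $C(c)$. Here are some small cases.
\begin{itemize}
\item[$(i)$] The polygons $H_q(2,p)$ and $H_q^+(2,p)$, the cube $H_1(d,1)$, and the type $B_d$ permutahedron $H_1(d,2)$ are simple.
\item[$(ii)$] For $H_\infty(3,2)$ and $c=(2,6,9)$, the set $U(c)$ consists of $(-1,-1,1)$, $(2,-2,1)$, $(-1,2,-1)$, and $(2,1,-1)$. The vertex has degree $4$.
\item[$(iii)$] For $H^+_2(3,8)$ and $c=(-1,-1,17)$, the set $U(c)$ consists of $(7,3,1)$, $(6,5,1)$, $(5,6,1)$, and $(3,7,1)$. The other extreme rays are spanned by $-e_1$ and $-e_2$, and the vertex has degree $6$.
\end{itemize}

\subsection{Combinatorial properties}
Item $(i)$ below follows from the definitions, as $C(-c)=-C(c)$. Items $(ii)$ and $(iii)$ hold because a point of an extreme ray can only be decomposed within that ray, and $u$ is the first nonzero integer point on its ray.

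\begin{property}\label{basic}
Let $c$ be generic.
\begin{itemize}
\item[$(i)$] The vertex minimizing $c$ has degree $|U(c)|$ in $H_q(d,p)$, and degree $|U(c)|+|U(-c)|$ in $H_q^+(d,p)$.
\item[$(ii)$] No $u\in U(c)$ is the sum of two integer points of $K$ at which $c$ is positive.
\item[$(iii)$] No $u\in U(c)$ is a convex combination of other integer points of $K$ at which $c$ is positive.
\end{itemize}
\end{property}

\section{Bounded degree}\label{bounded}
The upper bound comes from the parity argument that Minkowski used to count the facets of a lattice Voronoi cell. For $q=\infty$ it is essentially contained in~\cite{BGS,CGVZ}, and for $H_\infty(d,1)$ the parity statement appears in the proof of~\cite[Lemma 4]{CSS}. The main result of this section is the matching lower bound, Theorem~\ref{tight}.

\begin{proposition}\label{parity}
Let $K=K_q(d,p)$ and let $c$ be generic. Each $u\in U(c)$ is the unique minimizer of $c$ among the points $x\in K\cap(u+2\ZZ^d)$ with $cx>0$. Hence $\Delta(H_q(d,p))\leq2^d-1$.
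\end{proposition}
\begin{proof}
Suppose that $x\neq u$ is such a point and $cx\leq cu$. Since $K$ is convex and symmetric, $(u+x)/2$ and $(u-x)/2$ are nonzero integer points of $K$. The form $c$ is nonnegative at both, hence positive. Their sum is $u$, which contradicts Property~\ref{basic} item $(ii)$. So the elements of $U(c)$ are distinct modulo $2$, and they are nonzero modulo $2$ because they are primitive.
\end{proof}

\subsection{$H_\infty(d,p)$ as a polytope with a cubical vertex figure}
Half of the bound is reached as soon as $p=2$. In view of~\cite{CSS}, the largest degree is thus exponentially greater for $p=2$ than for $p=1$.

\begin{proposition}\label{cube}
For every $p\geq2$, some vertex figure of $H_\infty(d,p)$ is a $(d-1)$-cube. Hence $\Delta(H_\infty(d,p))\geq2^{d-1}$.
\end{proposition}
\begin{proof}
Introduce coordinates $h,y_1,\dots,y_{d-1}$, with $y_0=0$, by
$$x_i=(p+1)y_i-y_{i-1}-h\quad(1\leq i<d),\qquad x_d=h-py_{d-1}.$$
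With $w_i=h-py_i$ we have $w_{d-1}=x_d$, $w_{i-1}=px_i+(p+1)w_i$, $h=w_0$, and $y_i=y_{i-1}+x_i+w_i$. So the substitution is unimodular.

Let $x$ be an integer point with $\|x\|_\infty\leq p$ and $h\geq0$. If $0\leq y_{i-1}\leq h$, then
$$-p\leq(p+1)y_i\leq p+2h<(p+1)(h+1),$$
so $0\leq y_i\leq h$. By induction this holds for all $i$. Thus the form $h$ is generic, and $C(h)$ lies in the cone over the cube $\{h=1,\ y\in[0,1]^{d-1}\}$. At a vertex of this cube, $x_i\in\{-2,-1,p-1,p\}$ for $i<d$ and $x_d\in\{1,1-p\}$. All these vertices therefore belong to $K_\infty(d,p)$, and the two cones coincide.
\end{proof}

\subsection{$H_\infty(d,p)$ as a polytope with degree close to $2^d$}
The integer points of an affine hyperplane meet at most $2^{d-1}$ classes modulo $2$. To go beyond Proposition~\ref{cube}, the set $U(c)$ must therefore leave a single hyperplane. We place most of the vertices of a $(d-1)$-cube at height $1$, and most of the vertices of another at height $2$. Let
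$$\beta(k)=\sum_{k/3<i<2k/3}\binom{k}{i}.$$

\begin{theorem}\label{tight}
For $3\leq k\leq d-2$ and $p\geq(k+7)^2$,
$$\Delta(H_\infty(d,p))\geq2\beta(k)\,(2^{d-k-1}-1).$$
Consequently $\Delta(H_\infty(d,p))=(1-o(1))2^d$ as $\min(d,p)\to\infty$, and $\Delta(H_\infty(d,p))=2^d-O(1.9^d)$ uniformly for $p\geq(d+5)^2$.
\end{theorem}
\begin{proof}
We first define a unimodular substitution. Let $r=d-k-1$. Take the $d$ variables $a_1,\dots,a_{k-1},s,b_1,\dots,b_r,\mu$, set $a_0=b_0=0$ and $\sigma=\sum_i a_i$, and put
$$\lambda_i=ka_i-\sigma\quad(0\leq i<k),\qquad\lambda'_j=k(b_j-s)+3\sigma\quad(0\leq j\leq r).$$
Let $A$ be the largest integer less than $2k/3$, let $A'=k-1$, and let $t=\lfloor(p-8)/A\rfloor$ and $t'=\lfloor(p-8)/A'\rfloor$. As $p-8\geq(k-1)(k+15)$, we have $t\geq A+16$ and $t'\geq A'+16$. Hence
\begin{equation}\label{scale}
tA,\ t'A'\leq p-8\qquad\mbox{and}\qquad t(A+1),\ t'(A'+1)>p+8 .
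\end{equation}
In particular $kt>p$ and $kt'>p$. Name the coordinates of $\RR^d$ as $x_0,\dots,x_{k-1}$, $x'_0,\dots,x'_r$ and set
\begin{eqnarray*}
(x_0,\dots,x_{k-1})&=&t\,(\lambda_0,\dots,\lambda_{k-1})+(a_1,\dots,a_{k-2},\ s,\ a_{k-1}-s),\\
(x'_0,\dots,x'_r)&=&t'(\lambda'_0,\dots,\lambda'_r)+(b_1,\dots,b_r,\ \mu).
\end{eqnarray*}
We call the entries of the last vector in each line the {\em corrections}. Since $\sum\lambda_i=0$, we have $\sigma=\sum x_i$. Then $x_0,\dots,x_{k-2}$ successively give $a_1,\dots,a_{k-2},s$, and $\sigma$ gives $a_{k-1}$. Finally $x'_0,\dots,x'_r$ successively give $b_1,\dots,b_r,\mu$. No division occurs, so the substitution is unimodular. The vertex we seek is the one that minimizes the form
$$h=3\mu+s .$$

Next we locate the integer points of $K=K_\infty(d,p)$. For such a point, let $N$ be the largest absolute value among $s$, the $a_i$, and the $b_j$. We claim that either $|\mu|>N$ or
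\begin{equation}\label{cyl}
|\lambda_i|<2k/3\ \mbox{ for all }i\qquad\mbox{and}\qquad|\lambda'_j|<k\ \mbox{ for all }j .
\end{equation}
Indeed, suppose that $|\mu|\leq N$. The corrections are then at most $2N$ in absolute value, so all $|\lambda_i|$ and $|\lambda_j'|$ are at most $k(1+2N/p)$. The identities
$$ka_i=\lambda_i-\lambda_0,\qquad kb_j=\lambda'_j-\lambda'_0,\qquad ks=-3\lambda_0-\lambda'_0$$
give $N\leq4(1+2N/p)$. As $p\geq100$, it follows that $N\leq4$. So the corrections are at most $8$ in absolute value, and (\ref{scale}) forces $|\lambda_i|\leq A$ and $|\lambda'_j|\leq A'$. This proves the claim.

We now solve (\ref{cyl}) in integers. Any two of the $a_i$ differ by less than $4/3$, and $a_0=0$, so $a$ or $-a$ lies in $\{0,1\}^k$. If $a=0$, then $s=0$ and $b=0$. If $a$ is a nonzero $0/1$ vector, the conditions on the $\lambda_i$ say exactly that $k/3<\sigma<2k/3$. Then $1<3\sigma/k<2$, and the conditions on the $\lambda_j'$ say exactly that $s-b_j\in\{1,2\}$ for $0\leq j\leq r$. That is, either $s=1$ and $b\in\{-1,0\}^r$, or $s=2$ and $b\in\{0,1\}^r$. The remaining solutions are the negatives of these, and $\mu$ is arbitrary throughout. Every solution thus satisfies
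$$\begin{array}{ll}
(a,s,b)=0&\mbox{if }h\equiv0\pmod 3,\\
b\in\{-1,0\}^r&\mbox{if }h\equiv1\pmod 3,\\
b\in\{0,1\}^r&\mbox{if }h\equiv2\pmod 3.
\end{array}$$
Put $z_i=\mu+a_i$ for $0\leq i<k$, so that $(h,z,b)$ is again a unimodular system of coordinates. Let $B$ be the set of the $\beta(k)$ vectors of $\{0,1\}^k$ whose sum lies strictly between $k/3$ and $2k/3$. A solution with $h\in\{1,2\}$ has either $\mu=0$ and $a\geq0$, or $\mu=1$ and $a\leq0$. So the solutions with $h=1$ and with $h=2$ form, in the coordinates $(h,z,b)$, the sets
$$L_1=\{1\}\times B\times\{-1,0\}^r\qquad\mbox{and}\qquad L_2=\{2\}\times B\times\{0,1\}^r .$$
Their corrections are at most $3$ in absolute value, so $L_1\cup L_2\subset K$ by (\ref{scale}).

We turn to the cone $C(h)$. If $|\mu|>N$, then $|h|>2N\geq2|b_j|$ for all $j$. Together with the solutions of (\ref{cyl}), this shows that $h$ is generic and that every integer point of $K$ with $h>0$ satisfies
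$$-h\leq b_j\leq h/2\qquad(1\leq j\leq r).$$
Equality holds on the left exactly at the points of $L_1$ with $b_j=-1$, and on the right exactly at the points of $L_2$ with $b_j=1$. Each of these $2r$ inequalities therefore defines a face of $C(h)$ generated by some vertices of a unit cube in the hyperplane $h=1$ or $h=2$. Each such vertex spans an extreme ray of the face, hence of $C(h)$. Thus all the points of $L_1\cup L_2$ with $b\neq0$ span extreme rays. These rays are distinct, as the sign of $b$ separates $L_1$ from $L_2$. There are $2\beta(k)(2^r-1)$ of them, which proves the inequality.

Finally, $\sum_{i\leq k/3}\binom{k}{i}\leq2^{k/3}(3/2)^k\leq1.89^k$, so
$$\Delta(H_\infty(d,p))\geq2^d\left(1-2\cdot0.945^k-2^{-r}\right).$$
The two asymptotic statements follow from Proposition~\ref{parity} on taking $k=\min(\lfloor d/2\rfloor,\lfloor\sqrt p\rfloor-7)$ and $k=\lfloor0.925\,d\rfloor$, respectively.
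\end{proof}

\noindent
For instance, $k=5$ gives $\Delta(H_\infty(9,p))\geq280>2^8$ for all $p\geq144$.

Theorem~\ref{tight} also shows that the bound $2^d$ in the gap theorem of~\cite{BGS,CGVZ} is asymptotically best possible. Perturb $h$ to a form $c$ with rationally independent coefficients and $C(c)=C(h)$, and consider the numbers $cx$ with $x\in\{0,\dots,p\}^d$. Any set of their positive differences whose sums yield all the positive differences must contain $cu$ for every $u\in U(c)$.

The choice of norm matters here. By Property~\ref{basic} item $(ii)$, distinct $u,u'\in U(c)$ satisfy $\|u-u'\|_q>p$. For $q=2$ they therefore make an angle greater than $\pi/3$. So $\Delta(H_2(d,p))$ is at most the kissing number of $\RR^d$, which is at most $2^{(0.401+o(1))d}$ by~\cite{KL}. We do not determine the growth of $\Delta(H_q(d,p))$ in $d$ for finite $q$.

\section{Large degree}\label{large}
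The generators of $H_q^+(d,p)$ are a subset of those of $H_q(d,p)$, but $K_q^+(d,p)$ is not symmetric and the parity argument fails. We show that the degrees behave instead like the vertex numbers of integer hulls in dimension $d-1$. Throughout this section $K=K^+_q(d,p)$, and implied constants depend only on $d$ and $q$.

\begin{theorem}\label{positive}
Fix $d\geq3$ and $q$. As $p\to\infty$,
$$\Delta(H^+_q(d,p))=\left\{\begin{array}{ll}
\Theta\left(\log^{d-2}p\right)&\mbox{if }q=1\mbox{ or }q=\infty,\\[1mm]
\Theta\left(p^{(d-1)(d-2)/d}\right)&\mbox{if }1<q<\infty.
\end{array}\right.$$
\end{theorem}

\noindent
The theorem combines Propositions~\ref{upper},~\ref{round}, and~\ref{flat} below. We use three classical results.
\begin{itemize}
\item[$(a)$] Khinchine's flatness theorem, see~\cite{KaL}. There is a constant $w_n$ such that every convex body in $\RR^n$ without integer points has width at most $w_n$ with respect to some nonzero integer linear form.
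\item[$(b)$] Andrews' theorem~\cite{A}. For fixed $n\geq2$, an $n$-dimensional lattice polytope in $\RR^n$ of volume $V$ has $O(V^{(n-1)/(n+1)})$ vertices.
\item[$(c)$] The theorem of Cook, Hartmann, Kannan, and McDiarmid~\cite{CHKM}. For fixed $n$, if a polyhedron in $\RR^n$ is given by $m$ rational inequalities of binary size at most $\varphi$, then the convex hull of its integer points has $O(m^n\varphi^{n-1})$ vertices.
\end{itemize}

\subsection{$H_q^+(d,p)$ as a polytope with flat sets of edge directions}
Applying $(b)$ and $(c)$ in dimension $d$ would give exponents that are too large. The following lemma saves one dimension.

\begin{lemma}\label{layers}
For every generic $c$, the set $U(c)$ is covered by at most $(10d+10)w_d+2$ affine hyperplanes.
\end{lemma}
\begin{proof}
If all $c_i$ are positive, then $U(c)=\{e_1,\dots,e_d\}$ and we are done. Otherwise let $c_j<0$ be the smallest coefficient, put $v=pe_j\in K$, and scale $c$ so that $cv=-1$. Let $I=\{i:c_i>0\}$. Every $u\in U(c)$ satisfies $\sum_{i\in I}u_i\geq1$, and those attaining equality lie in one hyperplane. Let $P$ be the convex hull of the others. We may assume that $P$ is $d$-dimensional.

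We first bound $c$ on $P$. A vertex $u$ of $P$ satisfies $u\geq e_i+e_{i'}$ for some $i,i'\in I$, possibly equal. The points $u-e_i$ and $u-e_{i'}$ are nonzero and lie in $K$, so $c$ is negative at both by Property~\ref{basic} item $(ii)$. The first gives $cu<c_i$. The second gives $c_i<\sum_{l\notin I}|c_l|u_l\leq d$. Hence $0<c<d$ on $P$.

Let $\gamma$ be the maximum of $c$ on $P$, attained at a vertex $u$. Choose a form $f$ that is nonnegative on $C(c)$ and vanishes there exactly on the ray of $u$. The point $-v$ lies in $C(c)$ and not on that ray, so we may scale $f$ to have $fv=-1$. Let $D=\max_P|f-c|$, and note that $D\geq|fu-cu|=\gamma$. The form
$$g=c+\frac{\gamma}{D}(f-c)$$
is a convex combination of $c$ and $f$. So it is nonnegative on $C(c)$ and $gv=-1$. Moreover $\max_P|g-c|=\gamma$, whence $0\leq g\leq2\gamma$ on $P$.

Take $y\in P$ with $|gy-cy|=\gamma$, and let $\theta=(cy+gy)/2\in[0,2d]$. At $y+\theta v$, one of $c$ and $g$ equals $\gamma/2$ and the other equals $-\gamma/2$. Adding a point of $P/5$ changes each value by at most $2\gamma/5$. So $(cx)(gx)<0$ for all $x$ in
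$$X=\frac{1}{2d+2}\left(y+\theta v+\frac15P\right).$$
Now $X\subset K$, because $K$ is convex and contains $0$, $v$, and $P$. Every integer point $x$ of $K$ lies in $C(c)$ or $-C(c)$, and so has $(cx)(gx)\geq0$. Thus $X$ contains no integer point. As $X$ is a translate of $P/(10d+10)$, result $(a)$ gives a nonzero integer form that takes at most $(10d+10)w_d+1$ integer values on $P$.
\end{proof}

\begin{proposition}\label{upper}
The upper bounds of Theorem~\ref{positive} hold.
\end{proposition}
\begin{proof}
By Lemma~\ref{layers}, applied to $c$ and $-c$, it suffices to bound the size of a set $V\subseteq U(c)$ whose affine hull $E$ has dimension $n\leq d-1$. By Property~\ref{basic} item $(iii)$, $V$ is the vertex set of $\conv(V)$, so we may assume that $n\geq2$. The affine lattice $E\cap\ZZ^d$ has determinant at least $1$. Hence $\conv(V)$ has volume $O(p^n)$ relative to it, and $(b)$ gives
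$$|V|=O\left(p^{n(n-1)/(n+1)}\right)=O\left(p^{(d-1)(d-2)/d}\right).$$

Now let $q\in\{1,\infty\}$. By Cramer's rule, the extreme rays of the cone dual to $C(c)$ are spanned by integer forms with coefficients $O(p^{d-1})$. The sum of $d$ independent ones is interior to that dual cone, so we may replace $c$ by this sum without changing $C(c)$. The lattice of integer vectors parallel to $E$ contains $n$ independent vectors of length $O(p)$, so it has a basis of vectors of length $O(p)$. Use this basis, with origin at a point of $V$, as coordinates on $E$. The polytope $\{x\in K\cap E:cx\geq1\}$ is then given by at most $2d+1$ inequalities of binary size $O(\log p)$. By Property~\ref{basic} item $(iii)$, each point of $V$ is a vertex of its integer hull. So $(c)$ gives $|V|=O(\log^{n-1}p)=O(\log^{d-2}p)$.
\end{proof}

\subsection{$H_q^+(d,p)$ as a polytope with large degree}
From now on $n=d-1\geq2$ and $p$ is large. Both lower bounds use the following criterion. Given an integer form $h$, let
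$$L=\{x\in K\cap\ZZ^d:hx=1\}\qquad\mbox{and}\qquad c_hx=hx-\frac{x_1+\dots+x_d}{2dp}.$$
At a nonzero integer point $x$ of $K$, the form $c_h$ is positive if $hx\geq1$ and negative otherwise. In particular it is generic.

\begin{lemma}\label{criterion}
Let $\alpha$ be a form that is nonnegative on $K$ and positive at the nonzero points of $K$ with $hx=0$. If $u$ is the unique maximizer of $\alpha$ on $L$ and $2\alpha u>\max_K\alpha$, then $u\in U(c_h)$.
\end{lemma}
\begin{proof}
Let $f=(\alpha u)h-\alpha$, and let $x$ be a nonzero integer point of $K$. If $hx\leq0$ then $fx<0$, and if $hx\geq2$ then $fx>0$. If $hx=1$ then $fx\geq0$, with equality only for $x=u$. So $f$ is nonnegative on $C(c_h)$ and vanishes there only on the ray of $u$. Finally, $u$ is primitive because $hu=1$.
\end{proof}

\noindent
B\'ar\'any and Larman~\cite{BL} used the flatness theorem to show that the integer hull of a Euclidean ball of radius $R$ in $\RR^n$ has $\Theta(R^{n(n-1)/(n+1)})$ vertices. The $q$-ball has points of zero curvature when $q>2$, so we prove the local version of their lower bound that we need.

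\begin{proposition}\label{round}
For $1<q<\infty$, $\Delta(H^+_q(d,p))=\Omega(p^{(d-1)(d-2)/d})$.
\end{proposition}
\begin{proof}
Take $hx=x_d$. Then $L$ consists of the points $(y,1)$, where $y$ is a nonnegative integer point of the $q$-ball $Y\subset\RR^n$ of radius $R=(p^q-1)^{1/q}$. Let $M$ be a constant to be chosen, and put $\rho=(MR)^{1/(n+1)}$ and $\tau=\rho^2/R$. Thus $\tau\rho^{n-1}=M$, and $\tau\to0$ as $p\to\infty$. Lengths in this proof are Euclidean.

Fix a compact set $\Sigma$ of unit vectors with positive entries that has positive spherical measure. For $\nu\in\Sigma$, let $y_\nu$ maximize $\nu$ on $Y$, and consider the cap $Y_\nu=\{y\in Y:\nu y\geq\nu y_\nu-\tau\}$. The unit $q$-ball is strictly convex, and its boundary is smooth with positive curvature in the open orthant. So for large $p$ the following hold, with constants independent of $\nu$ and $M$. The cap $Y_\nu$ lies in the open orthant and has diameter $O(\rho)$. It contains a cylinder with axis parallel to $\nu$, height $\tau/2$, and radius $\Omega(\rho)$. Also $|\nu-\nu'|=O(|y_\nu-y_{\nu'}|/R)$ for $\nu,\nu'\in\Sigma$.

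Suppose that $Y_\nu$ has no integer point. Applying $(a)$ to the cylinder gives a nonzero $\ell\in\ZZ^n$ whose component along $\nu$ is $O(1/\tau)$ and whose component orthogonal to $\nu$ is $O(1/\rho)$. So $|\ell|=O(1/\tau)$, and $\nu$ is within $O(1/(\rho|\ell|))$ of $\pm\ell/|\ell|$. The set of such $\nu$ has measure at most
$$\sum_{0<|\ell|\leq O(1/\tau)}O\left((\rho|\ell|)^{1-n}\right)=O\left(\frac1{\tau\rho^{n-1}}\right)=O\left(\frac1M\right).$$
Fix $M$ so that this is at most half the measure of $\Sigma$.

For almost every other $\nu\in\Sigma$, the form $\alpha(y,x_d)=\nu y$ has a unique maximizer $(u_\nu,1)$ on $L$, and $u_\nu\in Y_\nu$. Since $\max_K\alpha=(p/R)\,\nu y_\nu<2(\nu y_\nu-\tau)$, Lemma~\ref{criterion} gives $(u_\nu,1)\in U(c_h)$. If $u_\nu=u_{\nu'}$, then the two caps meet, so $|\nu-\nu'|=O(\rho/R)$. Each point therefore accounts for a set of $\nu$ of measure $O((\rho/R)^{n-1})$, and
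$$|U(c_h)|=\Omega\left((R/\rho)^{n-1}\right)=\Omega\left(p^{n(n-1)/(n+1)}\right).\qedhere$$
\end{proof}

\noindent
For $q\in\{1,\infty\}$ the section $x_d=1$ is a lattice simplex or a lattice cube, so we need an oblique hyperplane. B\'ar\'any, Howe, and Lov\'asz~\cite{BHL} obtained integer hulls with many vertices from the units of a totally real number field. We reproduce their configuration where the hyperplane $hx=1$ crosses an edge of $K$. To do so we approximate the ring of integers by a sublattice of $\ZZ^n$ with cyclic quotient, in the manner of Paz and Schnorr~\cite{PS}.

\begin{proposition}\label{flat}
For $q\in\{1,\infty\}$, $\Delta(H^+_q(d,p))=\Omega(\log^{d-2}p)$.
\end{proposition}
\begin{proof}
We first choose coordinates adapted to an edge of $K$. Define $\pi:\RR^d\to\RR^n$ and $\omega\in\ZZ^n$ by
$$\begin{array}{lll}
\pi(x)=(x_1,\dots,x_n),&\omega=(1,\dots,1)&\mbox{if }q=\infty,\\
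\pi(x)=(x_1+\dots+x_d,-x_2,\dots,-x_n),&\omega=(1,0,\dots,0)&\mbox{if }q=1.
\end{array}$$
In both cases $x\mapsto(\pi(x),x_d)$ is unimodular, and $\pi(x)\leq p\omega$ on $K$. Conversely, for any $\delta\geq0$,
\begin{equation}\label{inK}
p\omega-\pi(x)\in[0,\delta]^n\ \mbox{ and }\ 0\leq x_d\leq p-n\delta\quad\mbox{imply}\quad x\in K .
\end{equation}
For $q=1$ this follows from $x_1=\sum_i\pi_i(x)-x_d$. Let $N$ be the largest integer with $N^{(n^2+1)(n+2)}\leq p$, and put
$$t=N^{n^2},\qquad Q=tN,\qquad T=N^{1/(2n)}.$$
Thus $Q^{n+2}\leq p$ and $\log T=\Theta(\log p)$.

Next we construct $h$. Fix a totally real number field of degree $n$. Its $n$ real embeddings identify its ring of integers with a lattice $B\ZZ^n\subset\RR^n$, where $B$ is a nonsingular matrix. Round the entries of $NB$ to get an integer matrix $A_0$, so that $|\det A_0|=\Theta(N^n)$. Consider the basis $f_1=\omega,f_2=e_2,\dots,f_n=e_n$ of $\ZZ^n$. By the Hermite normal form, $A_0=GV$, where $V$ is unimodular and the $j^{th}$ column $g_j$ of $G$ is an integer combination of $f_1,\dots,f_j$ with coefficients $O(N^n)$. By Cramer's rule the entries of $V=G^{-1}A_0$ are $O(t)$. Let $J$ be the matrix with columns $f_2,\dots,f_n,0$, and set
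$$A=(tG+J)V=tA_0+JV=QB+O(t).$$
The lattice $A\ZZ^n$ contains $tg_j+f_{j+1}$ for each $j<n$. By induction on $j$, the group $\ZZ^n/A\ZZ^n$ is therefore generated by $f_1=\omega$. Its order is $D=|\det A|=\Theta(Q^n)$.

If $D$ has $m$ distinct prime factors, then by inclusion and exclusion any $t$ consecutive integers include at least $2^{-m}t-2^m$ that are prime to $D$. This number is positive, since $2^m=D^{o(1)}=N^{o(1)}$. Choose $\kappa\in\{1,\dots,t\}$ with $p+\kappa$ prime to $D$. There is then an isomorphism $\ZZ^n/A\ZZ^n\to\ZZ/D\ZZ$ sending $(p+\kappa)\omega$ to $1$. Lift it to an integer form $\psi$ with $0\leq\psi f_j<D$ for all $j$, and note that $1\leq\psi\omega\leq D-1$. Define
$$hx=\psi\pi(x)-Dx_d .$$
The integer solutions of $hx=1$ are exactly the points $x(z)$, for $z\in\ZZ^n$, given by
$$\pi(x(z))=(p+\kappa)\omega-Az,\qquad x_d(z)=\frac{\psi\pi(x(z))-1}{D}.$$
Since $\kappa\leq t$, their rescaled slack vectors satisfy
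\begin{equation}\label{slack}
s(z):=\frac{p\omega-\pi(x(z))}{Q}=\frac{Az-\kappa\omega}{Q}=Bz+O\left(\frac{1+|z|}{N}\right).
\end{equation}

Let ${\cal E}$ be the set of units $\varepsilon\in B\ZZ^n$ with all coordinates in $[1/T,T]$ and with $\varepsilon_1<\varepsilon_i$ for $i\geq2$. By Dirichlet's unit theorem, the logarithms of the totally positive units form a lattice of rank $n-1$ in the hyperplane of vectors with sum zero. Hence $|{\cal E}|=\Theta(\log^{n-1}T)=\Theta(\log^{d-2}p)$. It remains to prove that, for each $\varepsilon=Bz_0\in{\cal E}$, the point $u=x(z_0)$ lies in $U(c_h)$.

We check that $u\in L$. By (\ref{slack}), $s(z_0)=\varepsilon+O(T/N)$, which lies in $[0,2T]^n$ because $T^2/N\to0$. The coefficients of $\psi$ are $O(D)$, so $u_d=p\,\psi\omega/D+O(QT)$. The main term lies between $p/D$ and $p-p/D$, and $p/D=\Omega(Q^2)$ while $T=o(Q)$. So (\ref{inK}) applies with $\delta=2QT$.

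Now consider the form $\alpha x=\sum_i\pi_i(x)/\varepsilon_i$. For $q=1$ all its coefficients are positive, because $\varepsilon_1<\varepsilon_i$ for $i\geq2$. For $q=\infty$ it is positive on $K$ except at the multiples of $e_d$, where it vanishes, and $he_d\neq0$. So $\alpha$ satisfies the sign conditions of Lemma~\ref{criterion}. Put $\alpha^*=p\sum_i\omega_i/\varepsilon_i\geq p/T$. Then $\alpha\leq\alpha^*$ on $K$, and
$$\alpha x(z)=\alpha^*-Q\,\theta(z),\qquad\mbox{where}\quad\theta(z)=\sum_is_i(z)/\varepsilon_i .$$
As $\theta(z_0)=n+O(T^2/N)<n+1/2$ and $Q=o(p/T)$, we get $2\alpha u>\alpha^*$.

Finally, suppose that $x(z)\in K$ and $\theta(z)\leq n+1/2$. We show that $z=z_0$. We have $s(z)\geq0$, which excludes $z=0$ and gives $s(z)=O(T)$. By (\ref{slack}), $|z|=O(T)$, and the nonzero algebraic integer $\xi=Bz$ satisfies $\xi=s(z)+O(T/N)$. Its norm $\xi_1\cdots\xi_n$ is a nonzero integer, so each $|\xi_i|$ is $\Omega(T^{1-n})$. On the other hand $\xi_i\geq-O(T/N)$, and $T/N=T^{1-2n}$. So all $\xi_i$ are positive. The quotient $\xi/\varepsilon$ is thus a totally positive algebraic integer. Its norm is at least $1$. Its trace is an integer equal to $\theta(z)+O(T^2/N)<n+1$, hence at most $n$. By the equality case of the inequality of arithmetic and geometric means, $\xi=\varepsilon$. So $u$ is the unique maximizer of $\alpha$ on $L$, and Lemma~\ref{criterion} applies.
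\end{proof}

\noindent
The orders of growth in low dimension are listed in Table~\ref{orders}.

\begin{table}[htb]
\begin{center}
\begin{tabular}{l||c|c|c|c}
&$d=3$&$d=4$&$d=5$&$d=6$\\
\hline
$H_q(d,p)$, any $q$&$1$&$1$&$1$&$1$\\
\hline
$H^+_1(d,p)$ and $H^+_\infty(d,p)$&$\log p$&$\log^2p$&$\log^3p$&$\log^4p$\\
\hline
$H^+_q(d,p)$, $1<q<\infty$&$p^{2/3}$&$p^{3/2}$&$p^{12/5}$&$p^{10/3}$
\end{tabular}
\caption{Order of the largest vertex degree as $p\to\infty$}\label{orders}
\end{center}
\end{table}

\section{Multicriteria matroid optimization}\label{matroid}
We close by reading Section~\ref{bounded} as a sensitivity result. Let $S\subset\{0,1\}^n$ be the set of indicator vectors of the bases of a matroid, and let $W\in\{0,\dots,p\}^{d\times n}$ record the utilities of its elements under $d$ criteria. A vector $c$ of weights on the criteria defines the linear problem $\max\{cWx:x\in S\}$. Deza, Manoussakis, and Onn~\cite{DMO} proved that the normal fan of $H_\infty(d,p)$ refines that of $\conv(WS)$ for all $S$ and $W$, and that the two polytopes are translates of each other for some $S$ and $W$.

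Let $c$ be generic for $K_\infty(d,p)$. Call $c'$ a {\em safe change} of $c$ if, for all $n$, $S$, and $W$ as above, every basis that is optimal for $c$ remains optimal for $c'$.

\begin{theorem}\label{safe}
The safe changes of $c$ are the solutions of a system of at most $2^d-1$ linear inequalities. For fixed $d$ and integer $c$, such a system can be computed in time polynomial in $\log p$ and the binary size of $c$. Some $c$ require at least $2^{d-1}$ inequalities when $p\geq2$, and $(1-o(1))2^d$ inequalities as $\min(d,p)\to\infty$.
\end{theorem}
\begin{proof}
By the result just quoted, the safe changes form the closed normal cone of $H_\infty(d,p)$ at the vertex maximizing $c$. This is the cone dual to $C(c)$, and its facets are given by the inequalities $c'u\geq0$ with $u\in U(c)$. The bounds follow from Propositions~\ref{parity} and~\ref{cube} and Theorem~\ref{tight}.

For each nonzero $a\in\{0,1\}^d$, solve the integer program
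$$\min\{cx:\ x\in a+2\ZZ^d,\ \|x\|_\infty\leq p,\ cx\geq1\}.$$
For fixed $d$ this takes polynomial time by Lenstra's algorithm~\cite{L}. The $2^d-1$ minimizers lie in $C(c)$, and they include $U(c)$ by Proposition~\ref{parity}. So the inequalities $c'x\geq0$, over these minimizers $x$, describe the safe changes.
\end{proof}

\begin{example}
{\rm Take three criteria with utilities in $\{0,1,2\}$ and weights $c=(2,6,9)$. This is the form $h$ of Proposition~\ref{cube} for $(d,p)=(3,2)$. The safe changes are exactly the $c'$ with
$$c'_1+c'_2\leq c'_3\leq2c'_1+c'_2\qquad\mbox{and}\qquad2c'_2-2c'_1\leq c'_3\leq2c'_2-c'_1,$$
and none of these four inequalities can be dropped.}
\end{example}

\end{document}
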